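# A Short Proof of the Secrecy Capacity Region of the Degraded $K$-Receiver Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the known secrecy capacity region of the finite-alphabet, memoryless, degraded $K$-receiver broadcast channel (BC), with an external wiretapper that is degraded with respect to all the receivers. The direct part uses $K$ independent codebooks whose letters are maps. The chain rule then splits both the decoding uncertainty and the leakage into point-to-point terms, and one application of Jensen's inequality bounds all of them. No typical sets, wiretapper decoding or multilayer covering lemma are needed, and strong secrecy is obtained. The converse bounds each rate directly, without the Csiszár sum identity.

## I. Introduction

A signal broadcast to several users can also be overheard, and one wants to know at which rates it can inform the users while telling an outsider nothing. Wyner [1] answered this for one receiver and a degraded wiretapper, and Csiszár and Körner [2] removed the degradedness assumption.

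For degraded receivers followed by a degraded wiretapper, Bagherikaram *et al.* [3] found the two-receiver region. The $K$-receiver region was given independently by Choo and Wong [4] and by Ekrem and Ulukus [5]. The latter work bounds partial sums of the rates, and the equivalence with the per-receiver form of [4] is noted in [6]. It also allows a common message and a wiretapper that is only more noisy, extensions that we do not treat. Mansour *et al.* [7] later simplified the converse.

Most of the length of these proofs lies in the direct part. In [3], [4], a nested superposition code is decoded by joint typicality. Secrecy then takes a second decoding argument at the wiretapper, Fano's inequality, and estimates of several $n$-letter quantities. In related models, strong secrecy is obtained by extending resolvability arguments to nested codebooks [8], [9], or by analysing a random binning protocol and transferring the result to a channel code [10].

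In this paper, we prove Theorem 1 of [4] with none of these steps. We make the layers of the code independent, and we bound the leakage by the information that the wiretapper's output carries about the $K$ *subcodes* selected by the messages. When this quantity is expanded by the chain rule, each subcode faces an exactly memoryless channel. The secrecy analysis for all $K$ layers thus becomes the single display (13), and the error analysis the single display (12). Both rest on one point-to-point lemma, which is proved in full.

Our contribution is this reduction; its ingredients are known. Combining independent codebooks letter by letter is Cover's original form of superposition [11] (see also [12]), and the random maps are the usual functional representation [13]. The randomization within subcodes is Wyner's. Lemma 1(b), its proof by Jensen's inequality, and the observation that message and codebook together are nearly independent of the wiretapper's output appear in Hou and Kramer [14], following Hayashi [15]. The exponential estimate that finishes the lemma is as in [16]. Lemma 1(a) is a coding theorem for equivocation in the sense of Feder and Merhav [17], and bounding error probability by equivocation is classical [18]. The converse is Gallager's argument [19] conditioned, as in [1], on the wiretapper's whole output, with auxiliary variables of the kind used in [2], [5]. We claim no new idea for that part.

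Section II fixes the model. Section III states the theorem and proves the direct part, with reliability in Section III-A and secrecy in Section III-B. Section IV contains the converse, and Section V concludes.

## II. Channel Model

All random variables take finitely many values, and logarithms are natural. Boldface denotes a sequence of length $n$, with $\mathbf{X}^{i}=(X_1,\ldots,X_i)$ and $\tilde{\mathbf{X}}^{i}=(X_i,\ldots,X_n)$. For a family indexed by the receivers we write $W=(W_1,\ldots,W_K)$, $W_{\ge k}=(W_k,\ldots,W_K)$ and $W_{>k}=W_{\ge k+1}$. An empty family is a constant.

The channel $p(y_1,\ldots,y_K,z|x)$ is memoryless, is used without feedback, and is degraded:

$$X\to Y_1\to\cdots\to Y_K\to Z. \tag{1}$$

Receiver $k$ observes $\mathbf{Y}_k$ and the wiretapper observes $\mathbf{Z}$. The messages are independent, and $W_k$ is uniform on a set of size $L_k=\lceil e^{nR_k}\rceil$. A code consists of a stochastic encoder $p(\mathbf{x}|w)$ and decoders $g_1,\ldots,g_K$. Its error probability is

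$$P_e^{(n)}=\Pr\{g_k(\mathbf{Y}_k)\ne W_k\text{ for some }k\}.$$

The secrecy conditions of [4] ask that $H(W_S|\mathbf{Z})\ge n\sum_{k\in S}R_k-o(n)$ when $S$ is a single index, an adjacent pair, or the set of all indices. The last of these conditions says that

$$I(W;\mathbf{Z})=o(n). \tag{2}$$

Since $I(W_S;\mathbf{Z})\le I(W;\mathbf{Z})$, it implies the condition for every $S$. *Strong secrecy* is the more demanding requirement $I(W;\mathbf{Z})\to0$.

The leakage and the individual error probabilities depend only on the marginal channels. Everything below therefore also applies to stochastically degraded channels.

## III. The Secrecy Capacity Region

A tuple of nonnegative rates is *achievable* if some sequence of codes with $n\to\infty$ satisfies $P_e^{(n)}\to0$ and (2). The secrecy capacity region is the closure of the set of achievable tuples.

*Theorem 1:* For the finite-alphabet degraded channel (1), the secrecy capacity region is the closure of the set of nonnegative tuples with

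$$R_k\le I(U_k;Y_k|U_{k+1})-I(U_k;Z|U_{k+1}),\qquad k=1,\ldots,K, \tag{3}$$

for some Markov chain

$$U_K\to\cdots\to U_2\to X\to(Y_1,\ldots,Y_K,Z), \tag{4}$$

where $U_1=X$ and $U_{K+1}$ is constant. The region is the same under strong secrecy.

*Proof:* Sections III-A and III-B establish achievability with strong secrecy. Section IV establishes the converse assuming only (2). ■

The inequalities (3) are (9a)–(9c) of [4]. Condition (4) is left implicit in the statement there and is used throughout its proof.

We will use a second form of the bounds. If $U'\to U\to Y_k\to Z$ is a Markov chain, then expanding $I(U;Y_k,Z|U')$ in both orders gives

$$\begin{aligned}
I(U;Y_k|U')-I(U;Z|U')&=I(U;Y_k|U',Z)\\
&=H(Y_k|U',Z)-H(Y_k|U,Z).
\end{aligned}\tag{5}$$

This is nonnegative, so $H(Y_k|U,Z)$ cannot increase as $U$ moves along a chain towards $X$. Hence (5) is *monotone*: it cannot decrease when $U$ moves towards $X$, or when $U'$ moves away from $X$ or is replaced by a constant.

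### *A. Proof of Achievability*

Fix a chain (4) and rates satisfying (3). Delete each receiver of rate zero together with its auxiliary variable, and assign $X$ to the strongest remaining receiver. (If none remains, there is nothing to prove.) By monotonicity, (3) holds for the smaller system. All rates are now positive, so multiplying them by a factor just below 1 makes every inequality strict. Since the capacity region is closed, we may assume that (3) is strict for all $k$.

**1) Random codebook generation:**

Let $V_1,\ldots,V_K$ be independent random maps. The map $V_k$ goes from the alphabet of $U_{k+1}$ to that of $U_k$, and its values $V_k(u)$ are drawn independently from $p(u_k|U_{k+1}=u)$. The recursion

$$U_k=V_k(U_{k+1}),\qquad k=K,\ldots,1,$$

generates the chain (4) and expresses the input as a function $X=\phi(V_1,\ldots,V_K)$.

Let $B$ be any one of the channel outputs. The variable $U_k$ is a function of $V_{\ge k}$, and $V_{\ge k}\to U_k\to B$ is a Markov chain. Thus $I(V_{\ge k};B)=I(U_k;B)$. Subtracting the same identity for $k+1$, and using the independence of the maps, we get

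$$I(V_k;B,V_{>k})=I(V_k;B|V_{>k})=I(U_k;B|U_{k+1}). \tag{6}$$

The codebook $\mathcal{C}_k$ is an array of words of length $n$, with $L_k$ rows and $L'_k=\lceil e^{nR'_k}\rceil$ columns. Its rows are the subcodes, and $R'_k$ is chosen in step 4. Each letter of $\mathcal{C}_k$ has the law of $V_k$. All letters of $\mathcal{C}=(\mathcal{C}_1,\ldots,\mathcal{C}_K)$ are drawn independently of one another and of $W$.

**2) Encoding:**

For each $k$, the transmitter privately draws an independent uniform column index $W'_k$. Let $\mathbf{V}_k$ be the word of $\mathcal{C}_k$ at position $J_k=(W_k,W'_k)$. The input at time $i$ is $X_i=\phi(V_{1,i},\ldots,V_{K,i})$.

Until the end of Section III-B, probabilities include the randomness of $\mathcal{C}$. The layers $(\mathcal{C}_k,J_k)$ are independent, each $\mathbf{V}_k$ is an i.i.d. sequence, and layer $k$ affects the outputs only through $\mathbf{V}_k$. Seen from one layer, the others are therefore memoryless noise. That is, for each output $B$,

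$$p(\mathbf{b},\mathbf{v}_{>k}\,|\,\mathcal{C}_k,J_k)=\prod_{i=1}^n p(b_i,v_{>k,i}\,|\,V_{k,i}). \tag{7}$$

**3) Decoding:**

Receiver $k$ outputs the most probable value of $W_k$ given $\mathbf{Y}_k$ and the codebooks. Every distribution $q$ satisfies $1-\max q\le-\log\max q\le H(q)$. For fixed codebooks $c$, averaging over the outputs and summing over the receivers gives

$$P_e^{(n)}\le\sum_{k=1}^K H(W_k|\mathbf{Y}_k,\mathcal{C}=c). \tag{8}$$

**4) Choosing the sizes of the subcodes:**

Since (3) is strict, we can choose $R'_k$ with

$$I(U_k;Z|U_{k+1})<R'_k,\qquad R_k+R'_k<I(U_k;Y_k|U_{k+1}). \tag{9}$$

These conditions match the two cases of the following lemma.

*Lemma 1:* Let $(V,B)\sim p(v,b)$ be finite-valued. Let $\mathcal{A}=(\mathbf{V}(1),\ldots,\mathbf{V}(N))$ be a list of words whose letters are all i.i.d. with law $p(v)$, where $\frac1n\log N\to r$. Let $J$ be uniform on $\{1,\ldots,N\}$ and independent of $\mathcal{A}$. Let $\mathbf{B}$ be the output of the memoryless channel $p(b|v)$ with input $\mathbf{V}(J)$.

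(a) If $r<I(V;B)$, then $H(J|\mathcal{A},\mathbf{B})\to0$.

(b) If $r>I(V;B)$, then $I(\mathcal{A};\mathbf{B})\to0$.

*Proof:* The pair $(\mathbf{V}(J),\mathbf{B})$ is i.i.d. with law $p(v,b)$. Put

$$\rho_j=\frac{p(\mathbf{B}|\mathbf{V}(j))}{p(\mathbf{B})},\qquad \rho=\rho_J,\qquad \Lambda=\sum_{j=1}^N\rho_j .$$

Then $\Pr\{J=j|\mathcal{A},\mathbf{B}\}=\rho_j/\Lambda$ and $p(\mathbf{B}|\mathcal{A})/p(\mathbf{B})=\Lambda/N$. Given $(J,\mathbf{V}(J),\mathbf{B})$, each unsent word keeps its original law, so its $\rho_j$ has conditional mean 1. The conditional mean of $\Lambda$ is thus at most $\rho+N$, and Jensen's inequality yields

$$\begin{aligned}
H(J|\mathcal{A},\mathbf{B})&=\mathbb{E}\log(\Lambda/\rho)\le\mathbb{E}\log(1+N/\rho),\\
I(\mathcal{A};\mathbf{B})&=\mathbb{E}\log(\Lambda/N)\le\mathbb{E}\log(1+\rho/N).
\end{aligned}\tag{10}$$

For $0<s\le1$ and $x\ge0$ we have $(1+x)^s\le1+x^s\le e^{x^s}$, so $\log(1+x)\le x^s/s$. Also, $\log\rho$ is a sum of $n$ independent copies of $T=\log\frac{p(B|V)}{p(B)}$, whose mean is $I(V;B)$. Taking the upper sign in case (a) and the lower sign in case (b), the relevant bound in (10) is at most

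$$\frac1s\,\mathbb{E}\big[(N/\rho)^{\pm s}\big]=\frac1s\Big(\mathbb{E}\,e^{\pm s(r-T)}+o(1)\Big)^n. \tag{11}$$

At $s=0$, the function $\mathbb{E}\,e^{\pm s(r-T)}$ equals 1 and has derivative $\pm(r-I(V;B))<0$. It is therefore below 1 for some $s\in(0,1]$, and for that $s$, (11) tends to zero. ■

**5) Probability of error analysis:**

For the $k$th receiver,

$$\begin{aligned}
H(W_k|\mathbf{Y}_k,\mathcal{C})
&\overset{(a)}{\le}\sum_{m=k}^K H(J_m|\mathbf{Y}_k,\mathcal{C},J_{>m})\\
&\overset{(b)}{\le}\sum_{m=k}^K H(J_m|\mathcal{C}_m,\mathbf{Y}_k,\mathbf{V}_{>m})\longrightarrow0.
\end{aligned}\tag{12}$$

Here (a) is the chain rule for $J_{\ge k}$, which determines $W_k$, and (b) holds because $(\mathcal{C},J_{>m})$ determines $\mathbf{V}_{>m}$. The limit is Lemma 1(a) for the list $\mathcal{C}_m$ and the channel (7) from $V_m$ to $(Y_k,V_{>m})$. Its hypothesis holds because, by (9), (1) and (6),

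$$R_m+R'_m<I(U_m;Y_m|U_{m+1})\le I(U_m;Y_k|U_{m+1})=I(V_m;Y_k,V_{>m}).$$

### *B. Equivocation Calculation*

Let $\mathcal{A}_k$ be row $W_k$ of $\mathcal{C}_k$, regarded as a list of words. It consists of $L'_k$ independent i.i.d. words, and $\mathbf{V}_k$ is its entry at the independent uniform position $W'_k$. We have

$$\begin{aligned}
I(W;\mathbf{Z}|\mathcal{C})\le I(W,\mathcal{C};\mathbf{Z})
&\overset{(a)}{=}I(\mathcal{A}_1,\ldots,\mathcal{A}_K;\mathbf{Z})\\
&=\sum_{k=1}^K I(\mathcal{A}_k;\mathbf{Z}|\mathcal{A}_{>k})\\
&\overset{(b)}{\le}\sum_{k=1}^K I(\mathcal{A}_k;\mathbf{Z},\mathbf{V}_{>k})\longrightarrow0.
\end{aligned}\tag{13}$$

Step (a) holds because the encoder uses $(W,\mathcal{C})$ only through the selected rows. For (b), bound the $k$th term by $I(\mathcal{A}_k;\mathbf{Z},\mathbf{V}_{>k},\mathcal{A}_{>k})$. The layers are independent and act only through their transmitted words, so $\mathcal{A}_{>k}\to\mathbf{V}_{>k}\to(\mathcal{A}_k,\mathbf{Z})$ is a Markov chain and $\mathcal{A}_{>k}$ can be dropped. The limit is Lemma 1(b) for the list $\mathcal{A}_k$ and the channel (7) from $V_k$ to $(Z,V_{>k})$, since $R'_k>I(V_k;Z,V_{>k})$ by (9) and (6).

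By (12) and (13), the average over $c$ of

$$\sum_{k=1}^K H(W_k|\mathbf{Y}_k,\mathcal{C}=c)+I(W;\mathbf{Z}|\mathcal{C}=c)$$

tends to zero. For each $n$, fix codebooks $c$ for which this sum is at most its average. The messages remain independent and uniform, because $W$ is independent of $\mathcal{C}$. The resulting codes have $I(W;\mathbf{Z})\to0$, and $P_e^{(n)}\to0$ by (8). This proves the direct part, with strong secrecy.

*Remark:* The first inequality in (13) is what makes a point-to-point lemma sufficient. Conditioned on all the codebooks, the layers $1,\ldots,k-1$ are in general not memoryless noise for layer $k$. Once $\mathcal{C}$ is moved out of the conditioning, their codebooks do not occur in the $k$th term, and (7) applies exactly, although the wiretapper knows the whole code.

## IV. Proof of Converse

Take a sequence of codes satisfying $P_e^{(n)}\to0$ and (2). For $k=1,\ldots,K+1$, define

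$$U_{k,i}=\big(W_{\ge k},\ \mathbf{Y}_{\ge k}^{i-1},\ \mathbf{Z}^{i-1},\ \tilde{\mathbf{Z}}^{i+1}\big).$$

Thus $U_{k,i}$ consists of $U_{k+1,i}$ together with $(W_k,\mathbf{Y}_k^{i-1})$. These variables are nested and contain no output from time $i$. Since the channel is memoryless,

$$U_{K+1,i}\to\cdots\to U_{1,i}\to X_i\to Y_{1,i}\to\cdots\to Y_{K,i}\to Z_i \tag{14}$$

is a Markov chain. For every $k=1,\ldots,K$, independence of the messages gives

$$\begin{aligned}
nR_k&\le H(W_k|W_{>k})\\
&\overset{(a)}{=}I(W_k;\mathbf{Y}_{\ge k}|W_{>k},\mathbf{Z})+o(n)\\
&\overset{(b)}{=}\sum_{i=1}^n I(W_k;Y_{\ge k,i}|U_{k+1,i},\mathbf{Y}_k^{i-1},Z_i)+o(n)\\
&\overset{(c)}{\le}\sum_{i=1}^n I(U_{k,i};Y_{\ge k,i}|U_{k+1,i},Z_i)+o(n)\\
&\overset{(d)}{=}\sum_{i=1}^n I(U_{k,i};Y_{k,i}|U_{k+1,i},Z_i)+o(n).
\end{aligned}\tag{15}$$

In (a), the two terms absorbed into $o(n)$ are $I(W_k;\mathbf{Z}|W_{>k})\le I(W;\mathbf{Z})$ and $H(W_k|W_{>k},\mathbf{Y}_{\ge k},\mathbf{Z})\le H(W_k|\mathbf{Y}_k)$. They are controlled by (2) and by Fano's inequality, respectively. Step (b) is the chain rule, and (c) moves $\mathbf{Y}_k^{i-1}$ from the conditioning into the first argument. Step (d) holds by (14), since given $Y_{k,i}$ the outputs $(Y_{>k,i},Z_i)$ are independent of $(U_{k,i},U_{k+1,i})$.

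Let $G$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Set $U_k=(G,U_{k,G})$, $X=X_G$, $Y_k=Y_{k,G}$ and $Z=Z_G$. These variables obey the channel law and the chain (14) with the time index removed, and (15) reads

$$R_k\le I(U_k;Y_k|U_{k+1},Z)+\delta_n,\qquad k=1,\ldots,K,$$

for some $\delta_n\to0$. By monotonicity of (5), the inequalities remain true when $U_1$ is replaced by $X$ and $U_{K+1}$ by a constant. By (5), the tuple with entries $\max\{R_k-\delta_n,0\}$ then satisfies (3). Letting $n\to\infty$ puts $(R_1,\ldots,R_K)$ in the closure described in Theorem 1, which completes the converse.

## V. Conclusion

We have reproved the secrecy capacity region of the finite-alphabet degraded $K$-receiver BC with a degraded external wiretapper, under both weak and strong secrecy. With independent layers, and with the leakage measured on the selected subcodes, the direct part reduces to one point-to-point estimate and two uses of the chain rule. Conditioning on the wiretapper's whole output reduces the converse to one chain of inequalities, valid for every receiver.
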